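# Spurious clusters from an estimated transformation of dense functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional data are transformed before clustering so that skewness is not mistaken for heterogeneity. We ask whether estimating the transformation creates clusters of its own. We consider $n$ curves in a fixed spline space, each measured with noise at $m$ equispaced times, where $m/\log n\to\infty$. The fitted Gaussian mixtures have bounded parameters and cluster-specific covariances and noise variances. Suppose the model is correct, with one nondegenerate cluster, and the transformation is estimated by matching the pooled marginal distribution at a root-$n$ consistent parameter. We prove that a second cluster then raises the log-likelihood by an amount of order at least $m$, and that this order is sharp up to logarithms. Hence BIC reports spurious clusters with probability tending to one. We also give a convex, rank-based estimator of the transformation whose error is $(nm)^{-1/2}$, up to logarithms, when the clusters share a noise variance. With a polylogarithmic penalty it recovers the number of clusters. A stratified version does so for unequal variances once $m$ exceeds a power of $\log(nm)$.

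**Keywords:** dense functional data, maximum spacing, normal scores, order selection, transformation model

## 1 | INTRODUCTION

A Gaussian mixture fitted to skewed data tends to find several clusters in a homogeneous population (Bauer and Curran, 2003). The usual protection is to transform the response (MacLean *et al.*, 1976). For functional data, Zhong *et al.* (2021) proposed the semiparametric mixed normal transformation (SMINT) model, in which an unknown increasing function $H$ turns the measurements into a mixture of noisy Gaussian processes. They estimate $H$ from the pooled distribution of all measurements, and choose the number of clusters by a penalized likelihood of the transformed data. Their application has 768 curves with 501 measurements each.

Suppose that this model is exactly right and there is only one cluster. Can the act of estimating $H$ create a second?

Earlier work gives little warning. On a known scale and in fixed dimension, penalized likelihood selects the order of a mixture consistently (Keribin, 2000; Gassiat and van Handel, 2013; Huang *et al.*, 2017). Estimating a transformation can inflate variances (Bickel and Doksum, 1981), and empirical margins can be inefficient (Chen *et al.*, 2006; Hothorn, 2024). Yet normal scores are efficient for the correlation of a bivariate Gaussian copula (Klaassen and Wellner, 1997). The documented causes of spurious functional clusters are forms of misspecification, such as nonnormality or ignored error correlation (arXiv:2510.17215). We know of no earlier analysis of clusters caused by a consistently estimated transformation.

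We show that the answer is yes. The pooled distribution of $n$ curves is accurate only to order $n^{-1/2}$, however finely each curve is measured. The resulting error in $H$ stretches the noise of each curve by a factor that depends on where the curve lies. A mixture detects this dependence using all $nm$ measurements, and gains order $m$ in log-likelihood. We then remove the effect by estimating $H$ from the noise within curves, so that the sampling variation between curves drops out.

Section 2 sets out the model and Section 3 the estimators. Section 4 states the results, Section 5 illustrates the mechanism, and Section 6 discusses limitations. The Supporting Information contains all proofs.

## 2 | THE TRANSFORMATION MODEL

Let $\mathbf B(t)\in\mathbb R^q$ be a fixed orthonormal system of Lipschitz functions on $[0,1]$, such as cubic splines, whose span contains the constants. We observe $Y_{ij}$ for curve $i\le n$ at time $t_j=j/m$, $j\le m$. The curves are independent, and each belongs to cluster $g\le C_0$ with probability $\pi_g$. In that cluster,

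$$Z_{ij}=H(Y_{ij})=X_i(t_j)+\sigma_g\varepsilon_{ij},\qquad X_i(t)=\mathbf B(t)'\xi_i,\qquad \xi_i\sim N(\alpha_g,\Gamma_g).\tag{2.1}$$

The errors are independent standard normal variables, independent of the curves, and $H$ is strictly increasing. This is the SMINT model with a fixed spline space. The rank of $\Gamma_g\succeq0$ is the number of principal components of cluster $g$, and is unrestricted.

Put $N=nm$ and $L=\log N$. Let $B$ be the matrix with rows $\mathbf B(t_j)'$, let $P$ project onto its column space, and put $\nu=m-q$. We write $z_i$ for row $i$ of an $n\times m$ array $z$, and $\|z\|$ for its Frobenius norm.

For $\theta=(\alpha,\Gamma,\sigma^2)$, let $p_\theta$ be the density of $N(B\alpha,B\Gamma B'+\sigma^2I)$. Let $\Theta$ be the set on which $|\alpha|,\|\Gamma\|,\sigma^2,\sigma^{-2}\le A_0$, and let $\mathcal F_C$ contain the mixtures of at most $C$ densities $p_\theta$ with $\theta\in\Theta$. The true density of $Z_i$ is $f_0$. For transformed data $z$, define

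$$\ell_C(z)=\sup_{f\in\mathcal F_C}\sum_i\log f(z_i),\qquad T_C(z)=\ell_C(z)-\ell_1(z).$$

The selected order $\widehat C(z)$ maximizes $\ell_C(z)-\kappa_nC$ over $C\le\bar C$, where $\bar C\ge2$ is fixed. BIC corresponds to $\kappa_n\asymp L$. The estimated transformation is held fixed in this comparison, as in the first stage of the algorithm of Zhong *et al.* (2021).

## 3 | ESTIMATION

### 3.1 | Marginal matching

Let $R_{ij}$ be the rank of $Y_{ij}$ among all $N$ measurements. Given a one-cluster estimate $\tilde\theta$, marginal matching sets

$$\tilde Z_{ij}=F_{m,\tilde\theta}^{-1}\Big(\frac{R_{ij}}{N+1}\Big),\qquad F_{m,\theta}(z)=\frac1m\sum_j\Phi\bigg[\frac{z-\mathbf B(t_j)'\alpha}{\{\mathbf B(t_j)'\Gamma\mathbf B(t_j)+\sigma^2\}^{1/2}}\bigg].\tag{3.1}$$

This solves equation (3.20) of Zhong *et al.* (2021), with the usual denominator $N+1$ to keep the largest value finite. An affine restandardization of $\tilde Z$ amounts to changing $\tilde\theta$. When the fitted mean and variance are constant in time, (3.1) gives ordinary normal scores.

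### 3.2 | A spacing estimator

Let $M=(I-P)\,\mathrm{diag}(a)\,(I-P)$, where $\sum_k(I-P)_{jk}^2a_k=1$ for all $j$. The entries of $P$ are $O(1/m)$, so for large $m$ this system has a unique solution, with $a_j=1+O(1/m)$. Thus

$$0\preceq M\preceq2I,\qquad MB=0,\qquad M_{jj}=1,\qquad M_{jk}=O(1/m)\quad(j\ne k).\tag{3.2}$$

Consider arrays $z$ with mean zero that are ordered as the data are. Such an array is determined by its spacings $d_k=z_{(k+1)}-z_{(k)}$. We define $\hat Z$ as the minimizer of

$$\frac12\sum_iz_i'Mz_i-\sum_{k<N}\log d_k\qquad\text{over }0<d_k\le1.\tag{3.3}$$

The problem is strictly convex and uses only the ranks. Its optimality condition is

$$\hat d_k=\frac1{\max\{1,S_k(\hat Z)\}},\qquad S_k(z)=\sum_{i,j}(Mz_i)_j\,I(R_{ij}>k).\tag{3.4}$$

To see why this works, take unit noise variance and condition on the curves. By (3.2), $\sum_{i,j}(MZ_i)_jI(Z_{ij}>z)$ has mean $\sum_{i,j}\varphi\{z-X_i(t_j)\}$, where $\varphi=\Phi'$. This is $N$ times the pooled density of the curves *actually drawn*, and its reciprocal is the typical spacing near $z$.

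*Remark* 1. The logarithmic term comes from maximum spacing estimation (Ranneby, 1984). Differencing out subject effects under an unknown transformation is familiar from panel data (Abrevaya, 1999). The construction of $M$ is that of Saunderson *et al.* (2012).

### 3.3 | Unequal noise variances

If the $\sigma_g$ may differ, we first stratify the curves.

1. Apply (3.3) to each curve alone, giving a step function $\hat H_i$. Let $\mathcal J_i$ be the interval between that curve's $\lceil\sqrt m\rceil$th smallest and largest measurements.
2. Link curves $i$ and $i'$ if $\hat H_i$ and $\hat H_{i'}$ both increase by at least 1 over $\mathcal J_i\cap\mathcal J_{i'}$. The ratio of the increments estimates the noise level of $i'$ relative to $i$.
3. Multiply these ratios along shortest paths from curve 1. Sort their logarithms and cut at gaps exceeding $1/L$. If the graph is disconnected, use one stratum.
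4. Compute $\widehat C(\hat Z)$ separately in each stratum, and let $\widehat C_{\rm s}$ be the sum.

## 4 | LARGE SAMPLE PROPERTIES

We use three conditions.

**(C1)** $n\to\infty$ and $m/\log n\to\infty$.

**(C2)** The true parameters are fixed, the $\theta_g$ are distinct, all $\pi_g>0$, and $C_0\le\bar C$. The bound $A_0$ is large enough that each $\theta_g$ satisfies it strictly, also after $H$ is replaced by $(H-e)/\sigma_g$ for any $|e|\le1+\max_{g,t}|\mathbf B(t)'\alpha_g|$.

**(C3)** $C_0=1$, the true parameter $\theta_0$ has $\Gamma\neq0$, and $\tilde\theta\in\Theta$ satisfies $\tilde\theta-\theta_0=O_p(n^{-1/2})$.

Condition (C1) places no upper limit on $m$. In (C3), $\tilde\theta$ may depend on the data in any way, or may equal $\theta_0$. Below, $A$ and $c$ are constants depending only on the basis, $A_0$, $\bar C$ and the true parameters. "With high probability" means with probability tending to one.

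**Theorem 1.** *Assume (C1)–(C3) and let $2\le C\le\bar C$. For every $\epsilon>0$ there is $\delta>0$ such that*

$$\liminf P\{T_C(\tilde Z)\ge\delta m\}\ge1-\epsilon.$$

*With high probability, $T_C(\tilde Z)\le mL^c$, whereas $T_C(Z)\le AL$. Consequently, with high probability, $\widehat C(\tilde Z)\ge2$ if $\kappa_n=o(m)$, and $\widehat C(\tilde Z)=1$ if $\kappa_n>mL^c$.*

Since (C1) implies $L=o(m)$, BIC fails throughout this regime. It still fails if the ranks of the $\Gamma_g$ are selected as well, because restricting the rank cannot improve the one-cluster fit.

Zhong *et al.* (2021) also use the penalty $n\lambda\sum_g\log(1+\pi_g/\epsilon)$, with $\lambda=o(n^{-1/2})$. If $\epsilon$ is a fixed power of $1/n$, a second cluster costs $o(\sqrt n\log n)$. Hence, for $m\ge\sqrt n\log n$, with high probability no root-$n$ consistent one-cluster fit both generates $\tilde Z$ and maximizes their penalized likelihood given $\tilde Z$. Their consistency theorem lets the spline space grow and has no explicit condition on $m$. Theorem 1 shows that, for a fixed spline space, such a condition is necessary.

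The upper bounds come from the next result, which allows the data to be perturbed after they have been seen.

**Theorem 2.** *Assume (C1), (C2) and equal $\sigma_g$. With high probability, simultaneously for all $f\in\mathcal F_{\bar C}$ and all $n\times m$ arrays $\Delta$,*

$$\sum_i\log\frac f{f_0}(Z_i+\Delta_i)\le-\frac n4\mathrm{TV}^2(f,f_0)+AL+L^c\|\Delta\|^2,$$

*where TV is total variation distance.*

For $\Delta=0$ this is an inequality of the type of Wong and Shen (1995). To handle $\Delta$, we bound the gradient of a likelihood ratio by a Hellinger distance, an idea used for normal location mixtures by Jiang and Zhang (2009). The theorem shows that a polylogarithmic *total* squared error in the transformed data is harmless. The spacing estimator achieves this.

**Theorem 3.** *Assume (C1), (C2) and $\sigma_g=\sigma$ for all $g$. Let $\bar Z$ be the mean of the $Z_{ij}$. With high probability,*

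$$\sum_{i,j}\{\hat Z_{ij}-(Z_{ij}-\bar Z)/\sigma\}^2\le L^c.$$

The root mean squared error is thus $(nm)^{-1/2}$ up to logarithms. The bound includes the extreme observations and needs no smoothness of $H$.

**Theorem 4.** *Assume (C1) and (C2). There is $c$ such that the following hold with high probability whenever $L^c\le\kappa_n=o(n)$.*

*(a) If the $\sigma_g$ are equal, then $\widehat C(\hat Z)=C_0$.*

*(b) For arbitrary $\sigma_g$, if $m\ge L^c$, then $\widehat C_{\rm s}=C_0$.*

## 5 | AN EXAMPLE

Consider random intercepts, $Z_{ij}=\sqrt\varrho\,U_i+\sqrt{1-\varrho}\,\varepsilon_{ij}$ with $U_i\sim N(0,1)$, and let $\tilde Z$ be the normal scores. To first order, the transformation error multiplies the noise level of curve $i$ by $1+n^{-1/2}b_n(U_i)$, where $b_n$ is defined in Section S1. Let $\mathsf H_k$ be the orthonormal Hermite polynomials and $\zeta_k=n^{-1/2}\sum_i\mathsf H_k(U_i)$. Mehler's formula gives

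$$b_n(u)=\text{constant}-\sum_{k\ge3}\varrho^{k-1}(1-1/k)^{1/2}\zeta_k\,\mathsf H_{k-2}(u).$$

The first term is linear in $u$ and proportional to the chance skewness of the $n$ intercepts. Normal scores remove that skewness by bending the scale, which makes high curves slightly noisier than low ones, or the reverse. Each curve measures its noise level to precision $m^{-1/2}$. Heuristically, the trend is therefore worth $m/n$ per curve in log-likelihood, or $m$ in total. One cluster cannot represent the trend, but two can.

## 6 | CONCLUSION

For densely observed curves, a root-$n$ consistent transformation need not be accurate enough for counting clusters. Marginal matching creates a likelihood gain of order $m$, up to logarithms, from nothing but sampling error. Estimating the transformation from the noise within curves removes the problem.

Our results assume a fixed spline space, a common grid and global maximization of the mixture likelihood. The exponent $c$ is not optimized, and we do not prove that BIC itself suffices with the spacing estimator. The results are asymptotic, and we report no numerical study. In particular, they do not imply that the clusters in the application of Zhong *et al.* (2021), which agree closely with clinical diagnoses, are spurious.

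## SUPPORTING INFORMATION

The constants $A$ and $c$ may change from line to line.

### S1 | The error of marginal matching

In S1 and S2 we assume (C3). Write $X_i=\mu+U_i'\phi$, where $U_i\sim\gamma=N(0,I_K)$, $K\ge1$, and $\phi_1,\dots,\phi_K$ are nonzero orthogonal functions in the spline space. With $U\sim\gamma$ independent of the data, define

$$\Psi(z;u)=\int_0^1\Phi\Big\{\frac{z-\mu(t)-u'\phi(t)}\sigma\Big\}dt,\qquad F=E\Psi(\cdot;U),\qquad h_u=\frac{\Psi(\cdot;u)-F}{F'}.$$

Let $\dot F$ be the gradient of $F$ in $\theta$ at $\theta_0$, and put $F_m=F_{m,\theta_0}$. The means and variances in (3.1) are bounded, and the variances are bounded away from zero. Therefore

$$F_{m,\theta}(1-F_{m,\theta})\le AF_{m,\theta}',\qquad|\partial_\theta F_{m,\theta}(z)|\le A(1+|z|)F_{m,\theta}'(z),\tag{S1}$$

and the same bounds hold for $F$. With $\hat F$ the empirical distribution function of the $Z_{ij}$, put

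$$h_n(z)=\sqrt n\Big[F_{m,\tilde\theta}^{-1}\Big\{\frac{N\hat F(z)}{N+1}\Big\}-z\Big],\qquad\bar h_n=\frac1{\sqrt n}\sum_ih_{U_i}-\sqrt n(\tilde\theta-\theta_0)'\frac{\dot F}{F'}.$$

Thus $\tilde Z_{ij}=Z_{ij}+n^{-1/2}h_n(Z_{ij})$.

**Lemma 1.** *We have $\|\tilde Z-Z\|^2=O_p(m)$, and $h_n-\bar h_n=o_p(1)$ uniformly on bounded sets. The function $\bar h_n$ is bounded in probability in $L^2(F)$ and in $C^1$ of each bounded interval.*

*Proof.* By (S1) and Gronwall's inequality, replacing $\tilde\theta$ by $\theta_0$ moves $\tilde Z_{ij}$ by at most $A|\tilde\theta-\theta_0|[1+|F_m^{-1}\{R_{ij}/(N+1)\}|]$. These moves have sum of squares $O_p(m)$.

Also by (S1), $F_m^{-1}(p)$ is a Lipschitz function of $\log p-\log(1-p)$. By symmetry it suffices to treat $\log p$. Let $\hat G$ be the empirical distribution function of the $F_m(Z_{ij})$. Then

$$\frac1N\sum_{i,j}\Big\{\log F_m(Z_{ij})-\log\frac{R_{ij}}{N+1}\Big\}^2\le\frac AN+2\int_0^1\{\log\hat G^{-1}(p)-\log p\}^2dp.$$

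By Fubini's theorem, the integral equals

$$2\int_0^1\Big\{\hat G(v)\log\frac{\hat G(v)}v-\hat G(v)+v\Big\}\frac{dv}v\le2\int_0^1\frac{\{\hat G(v)-v\}^2}{v^2}dv.$$

Let $v=F_m(z)$, and let $Z^*_{1j}$ be $Z_{1j}$ with its noise redrawn. We have $E\hat G(v)=v$. Conditioning on the curves and using Jensen's inequality gives

$$\operatorname{var}\hat G(v)\le\frac vN+\frac1{nm}\sum_jP(Z_{1j}\le z,\ Z_{1j}^*\le z).$$

The average of $Z_{1j}$ and $Z^*_{1j}$ has variance smaller than that of $Z_{1j}$ by $\sigma^2/2$. For $z\le0$, the $j$th probability is therefore at most $Ae^{-z^2/A}P(Z_{1j}\le z)$. Since $v\ge e^{-A(1+z^2)}$, we get $\operatorname{var}\hat G(v)\le v/N+Av^{1+\delta}/n$ for some $\delta>0$. This also holds for $z\ge0$, where $v\ge1/A$.

The integral over $v\ge N^{-2}$ thus has mean $O(L/N+1/n)=O(1/n)$. Below $N^{-2}$, $\hat G$ vanishes with high probability. This proves the first claim.

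The same calculation gives $\operatorname{var}\Psi(z;U)\le A\{F(z)(1-F(z))\}^{1+\delta}$, so $E\|h_U\|^2_{L^2(F)}<\infty$ by (S1). The $z$-derivatives of $\Psi$ are bounded, so second moments and Sobolev's inequality give the $C^1$ bound.

Given the curves, $\hat F$ is an empirical distribution function of independent variables, and is uniformly within $O_p(N^{-1/2})$ of its conditional mean. Replacing the grid average in that mean by $\Psi$ changes each summand and its derivative by $O\{(1+|U_i|)/m\}$. Hence

$$\sqrt n(\hat F-F_m)=n^{-1/2}\sum_i\{\Psi(\cdot;U_i)-F\}+o_p(1)$$

uniformly on bounded sets. A Taylor expansion of $F^{-1}_{m,\theta}(p)$ in $(\theta,p)$ completes the proof. ∎

The effect of a distortion $h$ on the noise level of a curve with scores $u$ is described by

$$b_h(u)=\frac1\sigma\int_0^1E[\varepsilon\,h\{\mu(t)+u'\phi(t)+\sigma\varepsilon\}]\,dt=-\int h(z)\Psi''(z;u)\,dz.$$

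The map $h\mapsto b_h$ is bounded from $L^2(F)$ to $L^2(\gamma)$. Put $b_n=b_{\bar h_n}$.

A *tilt* is the density $g$ of $N(v,s^2I_K)$ with respect to $\gamma$, where $0<s<1$. Tilts are bounded. Define $\Lambda_n(g)=\int(1-g)b_n\,d\gamma$.

**Lemma 2.** *Fix $\epsilon>0$ and a neighbourhood of $(v,s)=(0,1)$. Every subsequence has a further subsequence, a finite set $\mathcal G$ of tilts in that neighbourhood, and $\delta_0>0$, such that $\liminf P\{\max_{\mathcal G}\Lambda_n(g)>\delta_0\}>1-\epsilon$.*

*Proof.* We first show that $\mathcal K(u,v)=b_{h_u}(v)$ has infinite rank. As $|z|\to\infty$, $\log F'(z)\sim-z^2/(2\bar s^2)$, where $\bar s^2=\sigma^2+\max_t|\phi(t)|^2>\sigma^2$. Together with (S1), this shows that $h_u$ is bounded for each $u$, and that $\Psi''(\cdot;v)/F'$ is integrable for each $v$. So $\mathcal K$ is continuous and bounded in each argument separately.

If $\mathcal K$ had finite rank, we could write $\mathcal K(u,v)=\sum_l\mathcal K(u,v_l)c_l(v)$, with each $c_l$ a combination of functions $\mathcal K(u',\cdot)$. Then $\mathcal K$ would be jointly bounded.

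Let $u\to\infty$ along a ray, and put $x=\mu+u'\phi$ and $x^*=\max|x|$. In

$$-\mathcal K(u,u)=\int\frac{\{\Psi(z;u)-F(z)\}\Psi''(z;u)}{F'(z)}\,dz,$$

the range $|z|\le x^*$ contributes at most $\exp\{(1+o(1))x^{*2}/(2\bar s^2)\}$ in absolute value. For $z>x^*$ the numerator is $\{(1-\Psi)-(1-F)\}|\Psi''|$, and for $z<-x^*$ it is $(\Psi-F)|\Psi''|$. The terms in $F$ contribute $O(1)$ by (S1), and the other terms are positive.

By symmetry, suppose $\max x=x^*$. The function $x/x^*$ has a bounded Lipschitz constant, so $x\ge(1-\delta)x^*$ on a set of measure at least $\delta/A$. The unit interval starting at $(1+\delta)x^*$ therefore contributes at least

$$\exp\Big[x^{*2}\Big\{\frac{(1+\delta)^2}{2\bar s^2}-\frac{4\delta^2}{\sigma^2}+o(1)\Big\}\Big].$$

For small $\delta$ this dominates, so $\mathcal K(u,u)$ is unbounded. The rank is infinite.

By the central limit theorem in $L^2(\gamma)$, $n^{-1/2}\sum_i\mathcal K(U_i,\cdot)$ converges to a centred Gaussian element with infinite-dimensional support. That element lies in any given finite-dimensional subspace with probability zero. The rest of $b_n$ is bounded in probability and lies in a fixed finite-dimensional subspace. Along a subsequence, therefore, $b_n$ converges in law to an almost surely nonconstant $b\in L^2(\gamma)$.

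The function $w(v,r)=\int b(v+\sqrt r\,u)\,d\gamma(u)$ solves the heat equation for $0<r<2$. Suppose $\int(1-g)b\,d\gamma\le0$ for all tilts in the neighbourhood. Then $w$ attains its minimum over a backward cylinder at the point $(0,1)$. By the strong minimum principle, $w(\cdot,1)$ is constant near 0. Its derivatives at 0 are multiples of the Hermite coefficients of $b$, so $b$ is constant.

Hence, almost surely, some tilt with rational parameters gives a positive value. Finitely many tilts and one $\delta_0$ suffice with probability exceeding $1-\epsilon$. The portmanteau theorem gives the claim. ∎

### S2 | The lower bound in Theorem 1

It suffices to treat $C=2$ and to argue along subsequences. We may therefore use Lemma 2, and assume that $\tau=(m/n)^{1/2}$ is either bounded or tends to infinity. Put $\Delta=\tilde Z-Z$, so that $n^{-1}\sum_i|\Delta_i|^2=O_p(\tau^2)$.

Call weights $\omega_i\ge0$ *regular* if they are identically distributed functions of $(U_i,\varepsilon_i)$ whose moments of each order are bounded in $n$. Then $\max_i\omega_i=o_p(\sqrt n)$. Say that they have *profile* $g$ if $E(\omega_i\mid U_i)\to g(U_i)$ in $L^2$. Here $g$ is a tilt or $g\equiv1$.

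**Step 1: residual sums of squares.** Let $D_i=|(I-P)Z_i|^2/\sigma^2\sim\chi^2_\nu$. Then

$$|(I-P)\tilde Z_i|^2/\sigma^2=D_i+2mn^{-1/2}x_i+e_i,\qquad x_i=\frac1{m\sigma}\sum_j\varepsilon_{ij}h_n(Z_{ij}),$$

where $|e_i|\le A(|P\varepsilon_i||\Delta_i|+|\Delta_i|^2)$. For regular weights,

$$n^{-1}\sum_i\omega_i|e_i|=O_p(\tau)+o_p(\sqrt n\,\tau^2)=o_p(m/\sqrt n).$$

Since $\max_i|\varepsilon_i|^2=O_p(m)$, Lemma 1 gives $n^{-1}\sum_ix_i^2=O_p(1)$. If the weights have profile $g$, then

$$n^{-1}\sum_i\omega_ix_i=\int gb_n\,d\gamma+o_p(1).\tag{S2}$$

To prove (S2), first replace $h_n$ and $\bar h_n$ by a fixed bounded continuous $h$. Then $x_i-b_h(U_i)\to0$ in $L^2$, and the law of large numbers applies. Both sides are Lipschitz in $h$ for the supremum norm, with $O_p(1)$ constants, so the convergence is uniform over compact sets of $h$. By Lemma 1, this covers $h_n$ and $\bar h_n$ multiplied by a continuous cutoff equal to one on $[-r,r]$. By the Cauchy–Schwarz inequality and the two $L^2$ bounds of Lemma 1, the remaining parts are negligible as $r\to\infty$, uniformly in $n$.

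**Step 2: the one-cluster fit.** Let $\check\sigma^2=\sum_i|(I-P)\tilde Z_i|^2/(n\nu)$. Let $l_1,\dots,l_q$ be the eigenvalues of the sample covariance $\hat S$ of the $P\tilde Z_i$ on the range of $P$.

Ignoring the bound $A_0$, the maximum likelihood fit $\hat p=N(\hat\mu,\hat\Sigma)$ has $\hat\mu=n^{-1}\sum_iP\tilde Z_i$. On the range of $P$, $\hat\Sigma$ is $\hat S$ with each $l_k$ replaced by $\max(l_k,\hat\sigma^2)$. Differentiating the profile likelihood in $\sigma^2$ gives

$$\nu(\check\sigma^2-\hat\sigma^2)=\sum_k(\hat\sigma^2-l_k)_+.$$

Step 1 with unit weights gives $\check\sigma^2/\sigma^2=1+2n^{-1/2}\{\int b_n\,d\gamma+o_p(1)\}$. Weyl's inequality for singular values gives $\sqrt{l_k}\ge\sigma-O_p(\tau)$. Since $\hat\sigma\le\check\sigma$, each $(\hat\sigma^2-l_k)_+$ is $O_p(\tau)$, and so $\hat\sigma^2=\check\sigma^2+O_p(N^{-1/2})$.

The least squares coefficients of $\tilde Z_i$ differ from $\xi_i$ by $o_p(1)$ in mean square. The fitted parameter is therefore consistent, and lies in $\Theta$ with high probability.

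Put $\hat D_i=|(I-P)\tilde Z_i|^2/\hat\sigma^2$. Step 1 and the expansion of $\hat\sigma^2$ give, for regular weights,

$$\sum_i\omega_i|\hat D_i-D_i|=O_p(m\sqrt n),\qquad\sum_i\omega_i(\hat D_i-D_i)=-2m\sqrt n\,\{\Lambda_n(g)+o_p(1)\},\tag{S3}$$

the second relation holding when the profile is $g$.

Let $\Xi$ have rows $\phi(t_j)'/m$, and put $\hat W_i=(\Xi'\hat\Sigma\Xi)^{-1/2}\Xi'(\tilde Z_i-\hat\mu)$. Define $W_i$ likewise from $Z_i$ and its true mean and covariance. Then $W_i\sim\gamma$, the pair $(W_i,U_i)$ is independent of $D_i$, and $W_i-U_i\to0$ in $L^2$.

Since $\|\Xi\|^2=O(1/m)$, we have $n^{-1}\sum_i|\Xi'\Delta_i|^2=O_p(1/n)$ and $\Xi'(\hat\Sigma-\hat S)\Xi=O_p(N^{-1/2})$. Hence $\sum_i|\hat W_i-W_i|^2=O_p(1)$. As $\log g$ is quadratic, regular weights satisfy

$$\sum_i\omega_i|\log g(\hat W_i)-\log g(W_i)|=O_p(\sqrt n).\tag{S4}$$

**Step 3: a second cluster.** Take $\eta\to0$ with $m\eta\to\infty$, and let

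$$r(w,D)=\log g(w)+\tfrac\nu2\log(1+\eta)-\tfrac\eta2D.$$

Regard $\hat W$ and $\hat D$ as functions of the observation. Under $\hat p$ they are independent, with laws $\gamma$ and $\chi^2_\nu$. Hence $p_1=\hat p\,e^{r(\hat W,\hat D)}$ is a Gaussian density, with mean in the range of $P$.

Its precision is $(1+\eta)/\hat\sigma^2$ on the range of $I-P$. On the range of $P$ it is at most $\hat\sigma^{-2}+O_p(1/m)$, which is smaller. So $p_1=p_\theta$ for some $\theta$ with $\Gamma\succeq0$. This $\theta$ is within $O(|v|+1-s)+o_p(1)$ of $\theta_0$. Choosing the neighbourhood in Lemma 2 small ensures that $\theta\in\Theta$ with high probability.

With $\hat r_i=r(\hat W_i,\hat D_i)$, it follows that for every $\pi\in[0,1]$,

$$T_2(\tilde Z)\ge\sum_i\log(1-\pi+\pi e^{\hat r_i}).$$

**Step 4: bounded $\tau$.** Take $g\in\mathcal G$, $\eta=m^{-1/2}$ and $\pi=a\tau\le1/2$, where $a>0$ is a small constant. Put $r_i=r(W_i,D_i)$ and $\omega_i=e^{r_i}$. By the chi-squared moment generating function, these weights have mean one, are regular, and have profile $g$.

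The function $\log(1-\pi+\pi e^r)$ is convex in $r$. Its derivative at $r_i$ is within $2\pi^2\omega_i|\omega_i-1|$ of $\pi\omega_i$. Also $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. Hence

$$T_2(\tilde Z)\ge\pi\sum_i(\omega_i-1)-\pi^2\sum_i(\omega_i-1)^2+\pi\sum_i\omega_i(\hat r_i-r_i)-2\pi^2\sum_i\omega_i|\omega_i-1||\hat r_i-r_i|.$$

The four sums are $O_p(\sqrt n)$, $O_p(n)$, $n\tau\{\Lambda_n(g)+o_p(1)\}$ and $O_p(n\tau)$, the last two by (S3) and (S4). Therefore

$$T_2(\tilde Z)\ge m\{a\Lambda_n(g)-a^2O_p(1)+o_p(1)\},$$

where the $O_p(1)$ term does not depend on $a$. Lemma 2 and a small $a$ give the result.

**Step 5: $\tau\to\infty$.** Use Step 3 with no tilt, $\eta=an^{-1/2}$ and $\pi=1/2$. For $0\le w\le1$ we have $\log\{(1+e^r)/2\}\ge wr-\log2$. Apply this with $w=g(U_i)/\|g\|_\infty$, where $g\in\mathcal G$. Since

$$\hat r_i\ge-\nu\eta^2/4-\eta(D_i-\nu)/2-\eta(\hat D_i-D_i)/2,$$

(S3) gives

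$$T_2(\tilde Z)\ge\frac m{\|g\|_\infty}\{a\Lambda_n(g)-a^2/4+o_p(1)\}-n\log2.$$

As $n=o(m)$, Lemma 2 again gives the result. ∎

### S3 | Proof of Theorem 2 and the upper bounds in Theorem 1

**Step 1: reduction to $q+1$ dimensions.** Let $x$ be the orthonormal coordinates of $Pz$, and let $y=|(I-P)z|$. The map $z\mapsto V=(x,y)$ is 1-Lipschitz.

Divide all densities by the $N(0,\sigma^2I_\nu)$ density of $(I-P)z$, where $\sigma$ is the true noise level. Each $p_\theta$ becomes $e^{Q_\theta(V)}$, where $Q_\theta$ is a quadratic with Hessian bounded by $A$. With $y_0=\sigma\sqrt\nu$,

$$Q_\theta(V)\le A+A(y-y_0)^2\qquad(y\ge0).\tag{S5}$$

Indeed, the part of $Q_\theta$ involving $x$ is at most $A$. The rest is at most $\nu(w^2-1-2\log w)/2$, where $w=y/y_0$, which suffices for $w\ge1/2$. For $w<1/2$ it is at most $A\nu$.

Fix $f$. After the division, $f_0$ becomes the density $u_0$ of $x$, and $(f+f_0)/2$ becomes a function $u(V)$. Put $\rho=(u/u_0)^{1/2}\ge2^{-1/2}$ and $\mathcal H=E(\rho-1)^2$. Then

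$$E\rho=1-\mathcal H/2,\qquad\mathcal H\ge\mathrm{TV}^2(f,f_0)/4,\qquad\log(f/f_0)\le4\log\rho.$$

**Step 2: local regularity.** The set $\mathcal T=\{u_0\ge N^{-A},\ |y-y_0|\le A\sqrt L\}$ has probability at least $1-N^{-2}$. Take $V\in\mathcal T$, and consider only displacements $\delta$ that keep $y\ge0$. Some true component has squared Mahalanobis distance at most $AL$ at $x$. This fact and (S5) give

$$-\log u_0(V+\delta)\le A(L+|\delta|^2),\qquad\log\rho(V+\delta)\le A(L+|\delta|^2).\tag{S6}$$

Within distance 3 of $V$, every $Q_\theta$ is at most $AL$. Because the Hessian is bounded, $|\nabla Q_\theta|\le AL-Q_\theta$ within distance 2. For a mixture $u=\sum_g\pi_ge^{Q_g}$, the posterior average of the $Q_g$ is at least $\log u$, by Jensen's inequality. Thus $|\nabla\log u|\le AL-\log u\le AL$ there, and likewise for $u_0$.

Tile $\mathbb R^{q+1}$ by cubes $J$ of side $1/L$, and let $J^*$ be the concentric cube of side $3/L$. Suppose that $J$ meets $\mathcal T$. Then $u$, $u_0$, $\rho$ and the true density of $V$ vary by bounded factors on $J^*$. For the last of these, note that the log density of $y$ has derivative $O(\sqrt L)$ there.

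The entire function $D=u-u_0$ is bounded by $N^A$ on a complex polydisc of fixed radius around the centre of $J$, again because the Hessians are bounded. By Cauchy's estimates, its Taylor polynomial of degree $\lceil L\rceil$ approximates $D$ and $\nabla D$ on $J^*$ to within any fixed power of $1/N$. For a polynomial $p$ of that degree, the inequalities of Markov and Nikolskii give

$$\sup_{J^*}(|\nabla p|+L|p|)\le L^c(\operatorname{avg}_{J^*}p^2)^{1/2}.$$

Now $2\nabla\log\rho=(\nabla D-D\nabla\log u_0)/u$, and $|D|/u\le A|\rho-1|/\rho$. Hence $G_J=\sup_{J^*}|\nabla\log\rho|$ satisfies

$$G_J\le AL,\qquad G_J^2\le L^c\operatorname{avg}_{J^*}\frac{(\rho-1)^2}{\rho^2}+N^{-2}.\tag{S7}$$

**Step 3: the worst perturbation.** Let $\beta$ be a large power of $L$, and put $\rho^*(V)=\sup_\delta\rho(V+\delta)e^{-\beta|\delta|^2}$. For $V\in J\cap\mathcal T$, displacements with $|\delta|>1/L$ cannot improve on $\delta=0$, by (S6). So

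$$\rho^*(V)\le\rho(V)e^{G_J^2/(4\beta)}\le\rho(V)(1+G_J^2/\beta).$$

Sum over the cubes, using (S7) and the bounded overlap of the $J^*$. This gives

$$E\rho^*I_{\mathcal T}\le1-\mathcal H/2+(L^c\mathcal H+N^{-2})/\beta\le1-\mathcal H/4+N^{-2}.$$

By Markov's inequality, the probability that all $V_i\in\mathcal T$ and $\sum_i\log\rho^*(V_i)>a-n\mathcal H/4$ is at most $e^{1-a}$. When all $V_i\in\mathcal T$ and this inequality fails, every $\Delta$ satisfies

$$\sum_i\log\frac f{f_0}(Z_i+\Delta_i)\le4a-\frac n4\mathrm{TV}^2(f,f_0)+4\beta\|\Delta\|^2.$$

**Step 4: a net.** On $\Theta$, $|\log p_\theta(z)-\log p_{\theta'}(z)|\le Am(m+|z|^2)|\theta-\theta'|$. Take an $N^{-6}$-net of $\Theta$, round the mixing weights up to multiples of $N^{-6}$, and renormalize. This gives $N^A$ mixtures, and every $f$ has a representative $f'$ with $\log f\le\log f'+N^{-4}(m+|z|^2)$. Pinsker's inequality gives $\mathrm{TV}(f,f')\le1/N$. A union bound with $a=AL$, together with $\|Z\|^2=O_p(N)$, proves Theorem 2.

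Under (C3), $f_0\in\mathcal F_1$. The upper bounds in Theorem 1 follow by taking $\Delta=0$, and then $\Delta=\tilde Z-Z$ with Lemma 1. ∎

### S4 | Proof of Theorem 3

Rescale so that the noise level is one, and write $X_{ij}=X_i(t_j)$. For a set of curves with $N'\le N$ measurements, let $G(z)=N'^{-1}\sum_{i,j}\Phi(z-X_{ij})$. We need

$$\max|X_{ij}|\le A\sqrt L,\qquad\min(G,1-G)\le LG'\ \text{ on }\mathbb R.\tag{S8}$$

**Lemma 3.** *With high probability, (S8) holds for each single curve, and for the set of all curves with a given noise level. There is also $r_n=O_p(1)$ such that every point between the lowest and highest values of the curves lies within $r_n$ of the range of some curve.*

*Proof.* With high probability, all curves have supremum and Lipschitz constant at most $A\sqrt L$. Let $G_i$ be $G$ for curve $i$ alone.

If the curve lies below $z$, then $1-G_i(z)\le AG_i'(z)$. If it comes within $r$ of $z$, then at least $m/(A\sqrt L)$ of its grid values are within $r+1$ of $z$, so $1\le A\sqrt L\,G_i'(z)/\varphi(r+1)$. These bounds and their mirror images settle single curves.

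The remaining claims follow from the next statement and its mirror image. *There is $r_n=O_p(1)$ such that, whenever $k\ge1$ curves of a cluster lie wholly above some $z\ge0$, at least $k/3$ of its curves have their minimum within $r_n$ of $z$.* Indeed, this gives $1-G\le O_p(\sqrt L)G'$ on $z\ge0$.

The minimum of a curve is a concave function of a Gaussian vector, so its survival function is log-concave by Prékopa's theorem. It can thus be represented as $\chi(E)$, with $\chi$ concave and nondecreasing and $E$ standard exponential. In particular, $\chi$ is Lipschitz on $[1/2,\infty)$.

Let the cluster have $n'$ curves. In Rényi's representation, the $k$th largest exponential is $E_{[k]}=\sum_{l=k}^{n'}e_l/l$, with independent standard exponentials $e_l$. Hence $E_{[k]}-E_{[2k]}\le k^{-1}\sum_{l<2k}e_l=O_p(1)$, uniformly in $k$.

If $k\le n'/4$, then $E_{[2k]}>1/2$ with high probability, so the minima ranked $k$ to $2k$ are within $O_p(1)$ of $z$. If $k>n'/4$, then $z$ lies between zero and the upper quartile of the minima. The middle half of the minima are then within $O_p(1)$ of $z$. ∎

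**Lemma 4.** *Condition on a set of curves satisfying (S8), and apply (3.3) to their $N'$ measurements. Put $k^*=\min(k,N'+1-k)$. With probability at least $1-N^{-2}$, there is a constant $b$ such that, for all $k$,*

$$|\hat Z_{(k)}-Z_{(k)}-b|\le L^c/\sqrt{k^*},\qquad Z_{(k+1)}-Z_{(k)}\le L^c/\sqrt{k^*}.$$

*Proof.* **Step 1: concentration.** Outside probability $O(N^{-3})$, the following hold:

- $\max|\varepsilon_{ij}|\le A\sqrt L$;
- $\max|\{(M-I)\varepsilon_i\}_j|\le A\sqrt{L/m}$, by (3.2);
- every gap $(Z_{(k)},Z_{(k+1)})$ contains a point $y_k$ of the grid of mesh $N^{-5}$ in $[-A\sqrt L,A\sqrt L]$.

For a grid point $z$, put $I_{ij}=I(Z_{ij}>z)$ and $p=N'\min\{G(z),1-G(z)\}$. We claim that, outside a further probability $O(N^{-3})$, all grid points satisfy

$$\Big|\sum I_{ij}-N'\{1-G(z)\}\Big|+\Big|\sum(M\varepsilon_i)_jI_{ij}-N'G'(z)\Big|\le L^2\sqrt{1+p}.\tag{S9}$$

Since $M$ annihilates constants, we may replace $I_{ij}$ by $1-I_{ij}$, and so assume $p=N'(1-G)$. Bernstein's inequality handles the first term and gives $\sum I_{ij}\le2p+AL$.

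The quantity inside the second term is

$$\sum_{i,j}(\varepsilon_{ij}I_{ij}-E\varepsilon_{ij}I_{ij})+\sum_i\eta_i,\qquad\eta_i=\sum_j\{(M-I)\varepsilon_i\}_jI_{ij}.$$

Because $M_{jj}=1$, the factor $\{(M-I)\varepsilon_i\}_j$ is independent of $I_{ij}$. It is centred with variance $O(1/m)$. Hence $E\eta_i=0$. The bound $\eta_i^2\le m\sum_j\{(M-I)\varepsilon_i\}_j^2I_{ij}$ gives $\sum E\eta_i^2\le Ap$ and, on the events above, $\sum\eta_i^2\le AL(p+L)$.

In the first sum, too, the squares and variances add to at most $AL(p+L)$, because $E\varepsilon_{ij}^2I_{ij}\le AL\,EI_{ij}+1/N$. For independent centred square-integrable variables $\eta_i$, Theorem 2.1 of Bercu and Touati (2008) states that

$$P\Big\{\Big|\sum\eta_i\Big|\ge x,\ \sum(\eta_i^2+E\eta_i^2)\le y\Big\}\le2e^{-x^2/(2y)}.$$

Applying this to both sums, with a union bound over the grid, proves (S9).

**Step 2: an oracle array.** Put $d_k^\circ=1/\max\{1,S_k(Z)\}$ and $\zeta_k=G^{-1}(k/N')$. Since $MZ_i=M\varepsilon_i$, the second sum in (S9) at $y_k$ equals $S_k(Z)$.

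Suppose $k^*\ge L^{10}$. By (S9), $p=k^*\{1+o(1)\}$ on the interval spanned by $y_{k-1},y_k,\zeta_k,\zeta_{k+1}$. By (S8), $N'G'\ge k^*/(2L)$ there, so the interval has length at most $AL^3/\sqrt{k^*}$. It contains $Z_{(k)}$, and $|(\log G')'|\le A\sqrt L$ on it. Hence

$$d_k^\circ=(\zeta_{k+1}-\zeta_k)\{1+O(L^4/\sqrt{k^*})\},\qquad\zeta_{k+1}-\zeta_k\le2L/k^*.$$

Sum these spacings outward from the middle rank. For the $O(L^{10})$ remaining ranks, use $d_k^\circ\le1$ and $|Z_{ij}|\le A\sqrt L$. We obtain an array $Z^\circ$, ordered as the data and with spacings $d_k^\circ$, such that for all $k$

$$|Z_{(k)}^\circ-Z_{(k)}|\le L^c/\sqrt{k^*},\qquad d_k^\circ\le L^c/k^*.\tag{S10}$$

This implies the bound on the gaps, and also $\|Z^\circ-Z\|^2\le L^c$.

**Step 3: comparison.** The numbers $\hat d_k$ and $d_k^\circ$ minimize $sd-\log d$ over $(0,1]$, for $s=S_k(\hat Z)$ and $s=S_k(Z)$ respectively. Adding the two first-order inequalities gives

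$$\frac{(\hat d_k-d_k^\circ)^2}{\hat d_kd_k^\circ}\le\{S_k(Z)-S_k(\hat Z)\}(\hat d_k-d_k^\circ).$$

Write $\langle z,w\rangle=\sum_iz_i'Mw_i$. Summing over $k$ yields

$$\sum_k\frac{(\hat d_k-d_k^\circ)^2}{\hat d_kd_k^\circ}\le\langle Z-\hat Z,\hat Z-Z^\circ\rangle\le\tfrac14\langle Z-Z^\circ,Z-Z^\circ\rangle=:\mathcal E\le L^c.$$

Each ratio $\hat d_k/d_k^\circ$ is therefore at most $\mathcal E+2$, and so $\sum_k(\hat d_k/d_k^\circ-1)^2\le\mathcal E(\mathcal E+2)$. By the Cauchy–Schwarz inequality and (S10), the sum of $\hat d_l-d_l^\circ$ between the middle rank and rank $k$ is at most $L^c/\sqrt{k^*}$ in absolute value. With (S10), this proves the lemma. ∎

To obtain Theorem 3, square the first bound of Lemma 4 and sum over $k$. Centring can only reduce the sum of squares. ∎

### S5 | Proof of Theorem 4

**(a)** By Theorem 3, $\sigma\hat Z+\bar Z=Z+\Delta$ with $\|\Delta\|^2\le L^c$. This affine change leaves differences of log-likelihoods unaltered. With high probability, it maps $\Theta$ to a set that contains the true parameters, by (C2), and is contained in a fixed set of the same form with a larger $A_0$. We apply Theorem 2 with that larger bound.

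For $C>C_0$, it gives $\ell_C(\hat Z)-\ell_{C_0}(\hat Z)\le L^c$. For $C<C_0$, it gives the bound $L^c-\delta n$ for some $\delta>0$, provided $\mathrm{TV}(f,f_0)$ stays away from zero over $\mathcal F_{C_0-1}$.

Suppose it does not. Along a subsequence, the weights and parameters of some such $f$ converge while $\mathrm{TV}(f,f_0)\to0$. Under $f$, the least squares coefficients $(B'B)^{-1}B'z$ have law $\sum_g\pi_gN\{\alpha_g,\Gamma_g+\sigma_g^2(B'B)^{-1}\}$. Passing to the limit expresses a mixture of $C_0$ distinct Gaussian laws with fewer components. After convolution with $N(0,I_q)$, this contradicts the identifiability of finite mixtures of nondegenerate Gaussian laws (Yakowitz and Spragins, 1968). Enlarging $c$ proves (a).

**(b)** Let $\sigma_{(i)}$ be the noise level of curve $i$. Apply Lemmas 3 and 4 to each curve. With high probability, simultaneously for all $i$,

$$\hat H_i=H/\sigma_{(i)}+b_i+O(L^cm^{-1/4})\quad\text{on }\mathcal J_i.$$

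Every link therefore estimates the logarithm of a noise ratio with error $O(L^cm^{-1/4})$.

Next we bound the diameter of the graph. Choose $r\ge1$ so that $r_n\le r$ with probability at least $1-\epsilon$, and put $r'=r+1+2\max_g\sigma_g$. Each curve has at least $m/(A\sqrt L)$ grid values within 1 of its maximum. Each corresponding $Z_{ij}$ exceeds that maximum by $r'$ with probability bounded away from zero. The same holds at the minimum. By Chernoff's bound, with high probability every $H(\mathcal J_i)$ contains the $r'$-neighbourhood of the range of $X_i$.

Thus two curves are linked whenever their ranges come within $r$ of two points that are at most 1 apart. Place $O(\sqrt L)$ points at unit spacing across the total range of the curves. Each point is within $r$ of some curve, and each curve is within $r$ of some point. Hence the graph is connected, with diameter $O(\sqrt L)$.

When $m$ exceeds a sufficiently large power of $L$, the accumulated errors are $o(1/L)$. Since $\epsilon$ was arbitrary, with high probability the strata are exactly the sets of curves with equal noise level. Conditionally on this true partition, each set is an independent sample, of size of order $n$, from a mixture with a common noise variance. Part (a) applies to each set, and their numbers of clusters add to $C_0$. ∎
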